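# Sampling symmetries of random graphs and forced sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge exchangeability and Kallenberg exchangeability both allow sparse, growing random graphs, and each expresses consistency under a particular way of subsampling. We ask which other symmetries of this kind exist. We answer the question for every sampling design that is nonadaptive, ignores labels, and treats disjoint parts of a graph independently. There are three cases. Uniform sampling of edges or vertices gives the two known notions and their combination. Sampling with heterogeneous vertex rates gives a third, for which we prove a representation theorem: the consistent sequences are exactly the mixtures of graph frequency models with Poisson power-law weights, modulated by a kernel and augmented with pendant and isolated edges. Every remaining design admits only forests of stars. The known symmetries permit sparsity, but the third forces it. With no moment or tail assumption, the number of distinct edges is $O(|V|\log|V|)$ in probability.

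## 1 Introduction

A model for a growing network must say how a small observation relates to a larger one. The classical answer is vertex exchangeability, which by the Aldous–Hoover theorem produces only dense or empty graphs. Since observed networks are usually sparse, Orbanz and Roy (2015) asked which other probabilistic symmetries could support network models.

Two answers have been developed in depth. Caron and Fox (2017) used exchangeable random measures on the plane, a notion known as *Kallenberg exchangeability*. Cai, Campbell and Broderick (2016) and Crane and Dempsey (2018) used *edge exchangeability*. Each can be read as a statement about sampling. A smaller graph is obtained from a larger one by keeping a random subset of its vertices in the first case, and of its edges in the second.

These answers leave two questions open. First, are they two examples among many, or is the list of such symmetries short? Second, can a symmetry explain sparsity? Both known classes contain dense sequences. Cai et al. obtain sparsity by making three further assumptions: edge frequencies are products of vertex weights, the weights form a Poisson process, and its rate measure has a power-law tail.

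In this work we answer both questions for a general class of sampling designs. We show that a consistent sequence can contain a triangle, or a path with three edges, only if the design keeps each edge $uv$ with probability $P_uP_v$, for iid vertex rates $P_v$. If the rates take one positive value, we recover the known symmetries. If they take more than one, however close those values are, then Poisson vertex weights with exact power-law intensities follow from the symmetry. In particular, the binary graphs of every consistent sequence are sparse or empty.

Section 2 defines sampling designs, Section 3 introduces the models in the representation, and Section 4 discusses earlier work. The results are in Section 5, and Section 6 works through the basic example. All proofs are in the appendix.

## 2 Sampling symmetries: known and general

A *graph* $G=(V,E)$ is a finite multigraph without loops or isolated vertices, taken up to isomorphism. Merging parallel edges gives the *binary graph*, with edge set $\bar E$. When $|V_n|\to\infty$, a sequence of binary graphs is *dense* if $|\bar E_n|=\Omega(|V_n|^2)$ and *sparse* if $|\bar E_n|=o(|V_n|^2)$. A graph is a *star forest* if every component of its binary graph is a star.

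### 2.1 Edge sampling and vertex sampling

A *pair measure* on an interval of labels is a random measure on unordered pairs of distinct labels that is finite on bounded sets. It is *exchangeable* if its law is unchanged by permuting subintervals of equal length. A point process of pairs on $[0,y]$ defines a graph with one edge per point.

Under Kallenberg exchangeability, one restricts an exchangeable point process to labels in $[0,y]$ and lets $y$ grow. Replacing $y$ by $qy$ keeps each vertex independently with probability $q$.

Under edge exchangeability with one edge per step, the edges are iid given a random measure $\xi$. After Poissonization, the graph at time $t$ is that of a Cox process directed by $t\xi$. Replacing $t$ by $ct$ keeps each edge independently with probability $c$.

### 2.2 General sampling designs

**Definition 2.1.** A *design* is a measurable function $f:[0,1]^3\to[0,1]$ that is symmetric in its first two arguments. To form the sample $TG$ of a graph $G$, draw iid uniform variables $U_v$ for vertices and $\zeta_{uv}$ for pairs. Keep each edge between $u$ and $v$ independently with probability $f(U_u,U_v,\zeta_{uv})$, and delete isolated vertices.

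This form follows from three natural requirements.

**Proposition 2.2.** *Suppose a rule assigns a random subset of edges to every finite labeled multigraph, and that:*

1. *restricting the rule to a subgraph gives the rule for that subgraph;*
2. *it is invariant under relabeling vertices and parallel edges;*
3. *it acts independently on vertex-disjoint subgraphs.*

*Then the rule is given by a design.*

From now on we exclude the trivial designs $f=0$ and $f=1$ a.e.

**Definition 2.3.** A sequence $(G_n)_{n\ge0}$ of random graphs is *consistent* under a design if $G_n\overset d=TG_{n+1}$ for all $n$.

By Kolmogorov's extension theorem, we may and do realize a consistent sequence so that each $G_n$ is obtained from $G_{n+1}$ by an independent round of sampling. The sequence is then projective, and the same mechanism links every two consecutive steps.

A design is a *product design* if $f(x,y,\zeta)=h(x)h(y)$ a.e. for some $h$ with values in $[0,1]$. We then call $P_v=h(U_v)$ the *rate* of $v$, and write $P$ for a generic rate and $\pi$ for its law. A product design is *uniform* if $P\in\{0,p\}$ a.s. for some $p>0$, and *heterogeneous* otherwise.

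**Example 2.4.** Edge sampling ($P=p$) and vertex sampling ($P\in\{0,1\}$) are uniform.

**Example 2.5.** Suppose an interaction is recorded only if both participants report it, and individuals report with different positive probabilities. This design is heterogeneous.

**Example 2.6.** The following are not product designs:

- keeping all edges that touch a sampled vertex;
- keeping the edges inside the classes of a random coloring;
- keeping or dropping all edges on a pair together, independently across pairs.

## 3 Stable graph frequency models

Fix a heterogeneous design and put $m(\theta)=\mathbb EP^\theta$ for $\theta>0$.

**Weights.** Let $\Gamma$ be the closed multiplicative group generated by ratios of positive points in the support of $\pi$. Either $\Gamma=r^{\mathbb Z}$ for some $r>1$, or $\Gamma=(0,\infty)$. In the second, *nonlattice* case we set $r=1$.

Fix a positive point $p_0$ of the support and let $\Gamma_n=p_0^{-n}\Gamma$. Let $\omega_n$ be counting measure on $\Gamma_n$ in the lattice case, and $da/a$ otherwise. Define
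$$\Lambda_{\theta,n}(da)=m(\theta)^{-n}a^{-\theta}\,\omega_n(da),\qquad 0<\theta<1.$$
In the nonlattice case this is the Lévy measure of a stable subordinator. A change of variables shows that, for $F\ge0$ with $F(0)=0$,
$$\int \mathbb EF(aP)\,\Lambda_{\theta,n+1}(da)=\int F(a)\,\Lambda_{\theta,n}(da).\tag{1}$$

**Pendant edges.** A *Laplace exponent* is a finite function $\psi(\lambda)=d\lambda+\int(1-e^{-\lambda b})\mu(db)$ of $\lambda\ge0$, where $d\ge0$ and $\mu$ is a measure on $(0,\infty)$. A *$\psi$-bundle* consists of $\mathrm{Poisson}(d)$ links of multiplicity one, together with one link of multiplicity $\mathrm{Poisson}(b)$ for each point $b$ of a Poisson process with intensity $\mu$.

A *stable family* is a sequence of Laplace exponents of the form
$$\psi_n(\lambda)=d\,m(1)^{-n}\lambda+\iint(1-e^{-\lambda cb})\,\Lambda_{\beta,n}(db)\,\sigma(d\beta,dc),$$
where $\sigma$ is a measure on $(0,1)\times[1,r]$. In the nonlattice case this is simply a positive mixture of the sequences $m(\beta)^{-n}\lambda^\beta$ over $\beta\in(0,1]$.

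**Definition 3.1.** The parameters of a *stable graph frequency model* are:

- a $\sigma$-finite Borel space of types $(S,\rho)$;
- a measurable exponent $\alpha:S\to(0,1)$;
- a measurable kernel $K:S^2\times[0,1]\to[0,\infty)$, symmetric in the two types;
- stable families $\psi(x)$, measurable in $x\in S$, and one more stable family $\psi^0$.

The graph $G_n$ has three parts.

1. *Core.* Draw a Poisson process $(a_i,x_i)$ with intensity $\rho_n(da,dx)=\Lambda_{\alpha(x),n}(da)\rho(dx)$, and iid uniform variables $\zeta_{ij}$. Join $i$ and $j$ by $\mathrm{Poisson}\big(a_ia_jK(x_i,x_j,\zeta_{ij})\big)$ edges.
2. *Leaves.* Attach to $i$ a bundle with exponent $\lambda\mapsto\psi_n(x_i;a_i\lambda)$. Each link ends at a new vertex.
3. *Dust.* Add a $\psi^0_{2n}$-bundle. Each link joins two new vertices.

All draws are conditionally independent, and isolated vertices are deleted. We require every $G_n$ to be a.s. finite.

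## 4 Related work and connection to particle systems

Orbanz (2017) proposed deriving network symmetries from sampling algorithms, and obtained the known classes from particular algorithms. Veitch and Roy (2019) identified the sampling scheme behind Kallenberg exchangeability. Borgs, Chayes, Cohn and Veitch (2019, Theorem 7.2) proved that consistency under this scheme characterizes the class, and Borgs, Chayes, Dhara and Sen (2021) developed the multigraph theory. Representations of edge-exchangeable graphs are due to Crane and Dempsey (2018) and Campbell, Cai and Broderick (2018). The uniform case of our classification is a short consequence of these ideas. To our knowledge, the other two cases are new.

Earlier sparsity theorems impose conditions on the parameters of a model, usually regular variation (Cai et al., 2016; Janson, 2018; Caron, Panero and Rousseau, 2023). Ours assumes only the symmetry.

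The closest precedent for the heterogeneous case concerns particles on the line. Under suitable hypotheses, configurations that are invariant under independent increments are mixtures of Poisson processes with exponential intensities (Liggett, 1978; Ruzmaikina and Aizenman, 2005). Arguin (2007) characterized Poisson–Dirichlet laws in this way. We borrow the plan of first proving Poisson structure and then solving a convolution equation. For graphs, the particles are not given in advance. We observe only multiplicities on pairs, and the vertex weights must be constructed.

Stable weights also arise when a network model is required to be invariant under merging vertices (Garuccio, Lalli and Garlaschelli, 2023; Avena, Garlaschelli, Hazra and den Hollander, 2026). That is a different operation, studied within models that already have vertex weights. The degree law in Theorem 5.3 is familiar from occupancy schemes (Gnedin, Hansen and Pitman, 2007).

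## 5 Classification and sparsity

**Classification.** Our main result covers every design.

**Theorem 5.1.**

**(i) Uniform designs.** *Let $P\in\{0,p\}$ and $q=\mathbb P(P=p)$. A sequence is consistent if and only if there is an exchangeable pair measure $\xi$ on $\bigcup_n[0,q^{-n}]$ such that $G_n$ has the law of the graph, on labels in $[0,q^{-n}]$, of*

- *a Cox process directed by $p^{-2n}\xi$, when $p<1$;*
- *$\xi$ itself, which is then a point process, when $p=1$.*

**(ii) Heterogeneous designs.** *A sequence is consistent if and only if its sequence of laws is a mixture of those of stable graph frequency models.*

**(iii) All other designs.** *Every graph in a consistent sequence is a.s. a star forest.*

Case (iii) is not vacuous. A matching with a Poisson number of edges, of mean $(\int f)^{-n}$, is consistent under any design.

**Sparsity.** The representation in (ii) gives a bound that is uniform over the whole class.

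**Theorem 5.2.** *There is an absolute constant $C$ such that, for every heterogeneous design, every consistent sequence, every $n$ and every $t\ge1$,*
$$\mathbb P\big(|\bar E_n|>r\,t\,|V_n|\log|V_n|\big)\le Ct^{-1/4},$$
*where $0\log0=0$. Moreover, almost surely, either every $G_n$ is empty, or*
$$|V_n|\to\infty\quad\text{and}\quad|\bar E_n|=O\big(|V_n|\log^6|V_n|\big).$$

**Degrees.** For $0<\theta\le1$, the Sibuya law has generating function $1-(1-z)^\theta$, so that
$$s_\theta(k)=\frac{\theta(1-\theta)(2-\theta)\cdots(k-1-\theta)}{k!},\qquad k\ge1.$$
For $\theta<1$, it decays like $k^{-1-\theta}$.

In a nonlattice model, every vertex $v$ has an exponent $\alpha_v$. For a core vertex it is $\alpha(x_v)$. For any other vertex it is the index $\beta\in(0,1]$ of the mixture component that produced its link.

**Theorem 5.3.** *Consider a nonlattice stable graph frequency model that is not a.s. empty. Let $N_{n,k}$ be the number of vertices of degree $k$ in the multigraph $G_n$. For every $k\ge1$,*
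$$\frac{N_{n,k}}{|V_n|}-\frac1{|V_n|}\sum_{v\in V_n}s_{\alpha_v}(k)\longrightarrow0\quad\text{in probability.}$$

**Consequences.** The classification singles out the known symmetries in two ways.

**Corollary 5.4.** *A design admits a consistent sequence with dense binary graphs if and only if it is uniform. It admits a consistent sequence of graphs without parallel edges, other than star forests, if and only if it is vertex sampling.*

The results also apply to populations that have no symmetry at all.

**Corollary 5.5.** *Let $H_N$ be arbitrary random graphs. Every subsequential limit in law of $T^NH_N$ is the initial graph of a consistent sequence, and is therefore described by Theorem 5.1.*

Thus repeated heterogeneous sampling produces power-law weights in the limit whether or not the population had them.

## 6 An example

Take a nonlattice design, a constant exponent $\alpha$, a finite measure $\rho$ and a bounded kernel $K$, with no leaves or dust. The graphs are finite because $\sum_ia_i<\infty$ a.s. The kernel is otherwise arbitrary, so it can encode communities or latent positions.

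At step $n$ the intensity is multiplied by $y=m(\alpha)^{-n}$. This factor has two readings. It enlarges the label interval to $[0,y]$, as in Caron and Fox (2017). Equivalently, it multiplies every weight by $y^{1/\alpha}$, which runs one fixed graph frequency model for time $t=y^{2/\alpha}$, as in Cai et al. (2016). The two growth mechanisms that those papers contrast therefore give the same law for each $G_n$. By Theorem 5.3, the degree distribution converges to $s_\alpha$ unless $K=0$ a.e.

When $K=1$, the ranked initial weights are a.s. of order $i^{-1/\alpha}$. Given these weights, the numbers of vertices and binary edges concentrate around their means, which have orders
$$\sum_i\min(1,t\,i^{-1/\alpha})\asymp t^\alpha,\qquad\sum_{i<j}\min\big(1,t(ij)^{-1/\alpha}\big)\asymp t^\alpha\log t$$
(compare Janson, 2018, Section 9). The logarithm in the first bound of Theorem 5.2 is therefore necessary.

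## 7 Conclusions

Among the designs of Proposition 2.2, only product designs support graphs richer than star forests. The uniform ones give edge and Kallenberg exchangeability. All the others lead to stable graph frequency models, whose sparsity is a consequence of the symmetry.

Our classification concerns repeated use of one nonadaptive design. It does not cover crawling or random-walk sampling, or designs that act on groups of edges recorded as a single step. We also do not parametrize the star forests in case (iii).

## Appendix A. Overview

Section B.1 collects standard tools, and Section B.2 treats Proposition 2.2 and uniform designs. Section B.3 proves Theorem 5.1(iii) by a switching argument. Theorem 5.1(ii) takes two stages: Section B.4 shows that heterogeneity forces Poisson structure, and Section B.5 constructs the weights and identifies their law. Sections B.6 and B.7 prove the remaining results.

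## Appendix B. Proofs

### B.1 Preliminaries

**Notation.** There are countably many graphs. A sequence of random graphs is tight exactly when its edge counts are tight, and convergence in law is convergence in total variation. We write $M_{uv}$ for the multiplicity of a pair. To *split* a graph is to declare each vertex left or right by an independent fair coin.

**Useful results.** We use the multivariate Mecke formula for Poisson processes and three standard facts.

- **(F1)** If $0\le Y\le z$ and $\mathbb EY\ge cz$, then $\mathbb P(Y\ge cz/2)\ge c/2$.
- **(F2)** A sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $4/\mu$. Hence sums of conditionally independent such variables are tight if and only if their conditional means are tight.
- **(F3)** For sums $S_N$ of nondegenerate iid real variables, $\sup_x\mathbb P(S_N\in[x,x+c])\to0$ for every $c$. This follows from the Kolmogorov–Rogozin inequality.

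**Theorem B.1** (Mecke, 1968). *A point process is a Cox process if and only if it is distributed as an independent thinning, with arbitrarily small retention probability, of some point process. Its law determines the law of its directing measure.*

**Theorem B.2** (Kallenberg, 2005, Theorem 9.24). *Let $\xi$ be a symmetric, jointly exchangeable, locally finite random measure on $\mathbb R_+^2$. There are a unit Poisson process $(\tau_i,\vartheta_i)$, unit Poisson processes $(\tau_{ik},\chi_{ik})_k$, and iid uniforms $\zeta_{ij}=\zeta_{ji}$, all independent, such that, given a global random variable, $\xi$ is the symmetric sum of:*

- *atoms at $(\tau_i,\tau_j)$, including $i=j$, whose sizes are a function of $(\vartheta_i,\vartheta_j,\zeta_{ij})$;*
- *atoms at $(\tau_i,\tau_{ik})$, whose sizes are a function of $(\vartheta_i,\chi_{ik})$;*
- *multiples, depending on $\vartheta_i$, of Lebesgue measure on the lines through $\tau_i$;*
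- *an independent homogeneous Poisson process of weighted atoms;*
- *constant multiples of Lebesgue measure on the plane and on the diagonal.*

**Theorem B.3** (Deny, 1960). *Let $\varsigma$ be a finite measure on a second countable, locally compact abelian group, whose support generates a dense subgroup. Every nonnegative Radon solution of $\mu=\mu*\varsigma$ has Haar density $\int e\,\sigma(de)$ for a unique measure $\sigma$ on the continuous homomorphisms $e$ into $(0,\infty)$ that satisfy $\int e^{-1}d\varsigma=1$.*

### B.2 Designs and the uniform case

*Proof of Proposition 2.2.* By property 1, the rule extends to the multigraph on $\mathbb N$ with infinitely many edges on every pair. By property 2 and de Finetti's theorem for separately exchangeable sequences, edges are kept independently given the limiting frequencies on the pairs. These frequencies form a jointly exchangeable array, which is dissociated by property 3. The Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7) represents such an array as $f(U_u,U_v,\zeta_{uv})$. ∎

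*Proof of Theorem 5.1(i).* Give the vertices of $G_n$ iid uniform labels in $[0,q^{-n}]$, obtaining an exchangeable point process $\eta_n$. By consistency, $\eta_n$ has the law of the $p^2$-thinning of the restriction of $\eta_{n+1}$.

If $p=1$, take the projective limit. If $p<1$, Theorem B.1 shows that $\eta_n$ is a Cox process, and that its directing measure $\xi_n$ is exchangeable. It also shows that the laws of $p^{2n}\xi_n$ agree under restriction, so we take their projective limit.

Conversely, given its unlabeled graph, a finite exchangeable point process has iid uniform labels (Kallenberg, 2005, Chapter 9). Restriction is therefore vertex sampling, and the stated sequences are consistent. ∎

### B.3 Non-product designs

*Proof of Theorem 5.1(iii).* A shifted consistent sequence is consistent, so it suffices to treat $G_0$. Write $G_0=T^{2k}G_{2k}$ and group the rounds into $k$ blocks of two. Split $G_{2k}$, and call a pair *crossing* if its endpoints lie on different sides.

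In a given block, let $(x,x')$ be the two variables of $u$ and $(y,y')$ those of $v$. Give the pair four uniform variables $\zeta_1,\dots,\zeta_4$, of which the last two are spare. An edge on the pair survives the block when its own uniform coin is below
$$F=f(x,y,\zeta_1)f(x',y',\zeta_2).$$
For a crossing pair with $u$ on the left, also put
$$F^*=f(x',y,\zeta_3)f(x,y',\zeta_4).$$

Suppose $F=F^*$ a.s. Integrating out $x',y',\zeta_2,\zeta_3,\zeta_4$ gives $f(x,y,\zeta_1)\int f=d(x)d(y)$, where $d(x)=\iint f(x,\cdot,\cdot)$. Then $f$ is a product design, since $f\le1$ forces $d/(\int f)^{1/2}\le1$ a.e. So $F\ne F^*$ with positive probability.

Call the block *sensitive* for a crossing pair if $\max(F,F^*)>(1+\gamma)\min(F,F^*)$. Since $(F,F^*)$ is exchangeable, we can fix $\gamma>0$ so that $\kappa=\mathbb E[F;\text{ sensitive}]>0$.

**Step 1: surviving edges have many sensitive blocks.** Let $B_l$ be the event that some crossing edge of $G_0$ has at most $l$ sensitive blocks. Let $J$ be the set of blocks that are sensitive for some crossing edge of $G_0$ having at most $l+1$ sensitive blocks.

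On $B_l$, some crossing edge survives blocks $2,\dots,k$ and has at most $l$ sensitive blocks among them. Whenever such an edge exists, select one without looking at block 1. With conditional probability $\kappa$, block 1 is sensitive for it and it survives. Hence $\kappa\mathbb P(B_l)\le\mathbb P(1\in J)$.

The blocks are exchangeable and $|J|\le(l+1)|E_0|$. So, for every $L$,
$$\kappa\,\mathbb P(B_l)\le\mathbb P(|E_0|>L)+(l+1)L/k.$$
Thus $\mathbb P(B_l)\to0$ as $k\to\infty$, for every $l$.

**Step 2: switching.** Let $e$ be the number of noncrossing edges of $G_0$. Let $\mathcal C$ be a set of at most $4e^2$ crossing pairs, determined by those edges, $G_{2k}$ and the split. We claim that
$$\mathbb P(G_0\text{ has an edge on a pair in }\mathcal C)\to0\qquad(k\to\infty).\tag{2}$$

To *switch* a block, exchange its two rounds at every left vertex and on every pair of left vertices. On every crossing pair, exchange $(\zeta_1,\zeta_2)$ with $(\zeta_3,\zeta_4)$. This operation preserves the law of the variables. It leaves $F$ unchanged on noncrossing pairs, and exchanges $F$ with $F^*$ on crossing pairs.

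Switch each block independently with probability $1/2$. Condition on $G_{2k}$, the split, the unswitched variables and the coins of noncrossing edges. This fixes $\mathcal C$ and the sensitive blocks of every pair.

Take a pair in $\mathcal C$ with $l'>l$ sensitive blocks, and condition also on the switches of its other blocks. Its expected surviving multiplicity is now a function on $\{0,1\}^{l'}$. Orient each coordinate toward the larger of $F$ and $F^*$. Wherever the function is positive, it increases by a factor greater than $1+\gamma$ at each upward step. The set where it lies in $[\varepsilon,1/\varepsilon]$ is therefore a union of at most $c_\varepsilon$ antichains, where $c_\varepsilon$ depends only on $\varepsilon$ and $\gamma$. By Sperner's theorem, this set has probability at most $c_\varepsilon l^{-1/2}$. This is the antichain argument of Erdős (1945).

Let $\varepsilon\le1/(2L)$. Off this set, Markov's inequality and (F2) show that the surviving multiplicity lies in $[1,L]$ with probability at most $5\varepsilon$. The probability in (2) is thus at most
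$$\mathbb P(|E_0|>L)+\mathbb P(B_l)+4L^2\big(5\varepsilon+c_\varepsilon l^{-1/2}\big).$$
Letting $k\to\infty$, $l\to\infty$, $\varepsilon\to0$ and $L\to\infty$, in that order, proves (2).

**Step 3: no paths or triangles.** Let $\mathcal C$ consist of the crossing pairs whose endpoints both lie on noncrossing edges of $G_0$. Suppose $G_0$ contains a path $v_1v_2v_3v_4$ on distinct vertices. With probability $1/16$, the split puts $v_1,v_2$ on the left and $v_3,v_4$ on the right, and then $v_2v_3\in\mathcal C$. By (2), $G_0$ a.s. has no such path. The same holds for every $G_n$, so all binary components are stars or triangles.

Now let $\mathcal C$ consist of the crossing pairs in those triangle components of $G_{2k}$ that contain a noncrossing edge of $G_0$. A triangle of $G_0$ spans a component of $G_{2k}$. With probability $3/4$ the split separates its vertices, and it then has an edge in $\mathcal C$. By (2), $G_0$ a.s. has no triangle. ∎

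### B.4 Heterogeneity forces Poisson structure

In Sections B.4–B.6 the design is heterogeneous.

**Lemma B.4.** *For every consistent sequence there are exchangeable pair measures $\xi_n$ on $\mathbb R_+$ whose Cox processes $\eta_n$ have the following properties: $\eta_n\overset d=T\eta_{n+1}$, and the graph of $\eta_n$ on $[0,1]$ has the law of $G_n$.*

*Proof.* Fix integers $j,t\ge1$ and $N>n$. Replace each vertex of $G_N$ by $j$ *twins*. Twins are nonadjacent, and copies of distinct vertices inherit their multiplicity. Give every vertex $v$ of this graph an independent product $A_v$ of $N-n$ rates.

Let $H^N_{n,j,t}$ have conditionally independent multiplicities $\mathrm{Poisson}(tM_{uv}A_uA_v)$, and put $Z_j=\sum_{\{u,v\}}M_{uv}A_uA_v$. All limits below are as $N\to\infty$.

**Step 1: tightness.** The variable $Z_1$ is the conditional mean of the number of edges of $T^{N-n}G_N\overset d=G_n$. It is tight by (F2).

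Choose one twin of each vertex uniformly. This produces a copy of $Z_1$ that is at most $Z_j$ and has conditional mean $Z_j/j^2$. By (F1), $Z_j$ is tight, and hence so is $H^N_{n,j,t}$.

**Step 2: $H^N_{n,1,1}$ converges in law to $G_n$.** By Le Cam's Poisson approximation bound, the conditional total variation distance is at most $\sum M_{uv}(A_uA_v)^2$. This is at most $\delta Z_1$ unless some adjacent pair has $A_u,A_v>\delta$. It suffices to show that such a pair is unlikely for each $\delta>0$.

Split $G_N$. Let $Y$ count the right vertices adjacent to a left vertex $u$ with $A_u>\delta$. The sum of their variables $A_v$ is at most $Z_1/\delta$. By (F2), $Ym(1)^{N-n}$ is tight.

The conditional probability that one of these vertices has $A_v>\delta$ is at most $Y\delta^{-2}m(2)^{N-n}$. This tends to zero in probability because $m(2)<m(1)$. The split separates any given pair with probability $1/2$, so the claim follows.

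**Step 3: twins do not appear together.** Split the enlarged graph, and condition on the graph, the split and the left variables $A_u$. Right vertices then acquire edges to the left independently, with probabilities
$$q_v=\mathbb E_A(1-e^{-AR_v}),\qquad R_v=t\sum_{u\text{ left}}M_{uv}A_u,$$
where $A$ is a product of $N-n$ rates. By (F2), $\sum_vq_v$ is tight. Since $A_vR_v\le tZ_j$,
$$\max_vq_v\le\varepsilon+\sup_{c>0}\mathbb P(\varepsilon c\le A\le Lc)+\mathbb P(tZ_j>L\mid\text{conditioning}).$$
The middle term tends to zero by (F3), applied to $\log P$ given $P>0$. The last term has uniformly small expectation for large $L$. Hence $\max_vq_v\to0$ in probability.

The conditional probability that two right twins both have edges to the left is at most $j\max_vq_v\sum_vq_v$, which tends to zero in probability. If two twins both have edges, then with probability at least $1/16$ the split puts them on the right and a chosen neighbor of each on the left. So, with probability tending to one, $H^N_{n,j,t}$ contains no two twins.

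**Step 4: the limit.** Pass to a subsequence along which $H^N_{n,j,t}$ converges in law to some $H_{n,j,t}$ for all $n,j,t$. By construction, $TH_{n+1,j,t}\overset d=H_{n,j,t}$. Also, keeping each edge of $H_{n,j,t}$ with probability $1/t$ gives $H_{n,j,1}$.

For $j'\le j$, keeping a uniform set of $j'$ twins of each vertex turns $H^N_{n,j,t}$ into $H^N_{n,j',t}$. On a graph containing no two twins, this operation is vertex sampling with probability $j'/j$. By Step 3, vertex sampling therefore turns $H_{n,j,t}$ into $H_{n,j',t}$.

Label $H_{n,j,t}$ uniformly in $[0,j]$ and take the projective limit in $j$. This gives exchangeable point processes $\eta_{n,t}$ on $\mathbb R_+$. The process $\eta_n=\eta_{n,1}$ is a $1/t$-thinning for every $t$, so Theorem B.1 supplies $\xi_n$. Step 2 identifies its graph on $[0,1]$. ∎

### B.5 Heterogeneity forces power laws

We first put Deny's theorem in the form that we need.

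**Lemma B.5.** *Let $\mathcal Z$ be a Borel space and let $\mu_n$, $n\ge0$, be measures on $\Gamma_n\times\mathcal Z$. Suppose $\mu_n$ is the mean image of $\mu_{n+1}$ under $(a,z)\mapsto(aP,z)$, with the mass at $a=0$ discarded. Suppose also that $\mathcal Z$ is a countable union of sets $B$ with $\int_{z\in B}(1\wedge a)\,d\mu_n<\infty$ for all $n$. Then, for some $\sigma$-finite measure $\sigma$ on $(0,1)\times\mathcal Z$,*
$$\mu_n(da,dz)=\int_\theta\Lambda_{\theta,n}(da)\,\sigma(d\theta,dz)\quad\text{for all }n.$$

*Proof.* Fix a Borel subset $B$ of one of the given sets. Extend $\mu_n(\cdot\times B)$ to negative $n$ by the same recursion. Since $P\le1$, these measures still integrate $1\wedge a$.

Together they form a Radon measure $\mu$ on the group $\{(a,n):n\in\mathbb Z,\ a\in\Gamma_n\}$. It satisfies $\mu=\mu*\varsigma$, where $\varsigma=\pi|_{(0,1]}\otimes\delta_{-1}$. By the definition of $\Gamma$, the support of $\varsigma$ generates a dense subgroup. The homomorphisms allowed in Theorem B.3 are
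$$(a,n)\mapsto a^{-\theta}\,\mathbb E[P^\theta;P>0]^{-n}.$$
Integrability of $1\wedge a$ forces $0<\theta<1$. Thus $\mu_n(\cdot\times B)=\int\Lambda_{\theta,n}\,\sigma_B(d\theta)$ for a finite measure $\sigma_B$.

By uniqueness, $\sigma_B$ is countably additive in $B$. A nonnegative bimeasure on Borel spaces extends to a measure on their product, which gives $\sigma$. ∎

**Lemma B.6.** *A sequence of Laplace exponents satisfies $\psi_n(\lambda)=\mathbb E\psi_{n+1}(\lambda P)$ for all $n$ if and only if it is a stable family. Each member of a nonzero stable family is unbounded.*

*Proof.* Stable families satisfy the recursion by (1). Conversely, uniqueness of the Lévy–Khintchine representation gives $d_n=m(1)d_{n+1}$ for the drifts, and gives the recursion of Lemma B.5 for the Lévy measures. Write each jump as $cb$ with $b\in\Gamma_n$, where $c\in[1,r)$ in the lattice case and $c=1$ otherwise. Apply Lemma B.5 with mark $c$. The last assertion holds because $\Lambda_{\beta,n}$ has infinite mass. ∎

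*Proof of Theorem 5.1(ii).* Sampling a stable model replaces each core point $(a_i,x_i)$ by $(a_iP_i,x_i)$. By (1), the intensity changes from $\rho_{n+1}$ to $\rho_n$. By Lemma B.6, the bundle at $i$ acquires the exponent $\psi_n(x_i;a_iP_i\,\cdot)$, and the dust acquires the exponent $\psi^0_{2n}$. So stable models and their mixtures are consistent.

For the converse, take the measures $\xi_n$ of Lemma B.4.

**Step 1: a chain of measures.** By Theorem B.2, $\xi_n$ consists of atoms $w_{uv}(n)$, lines of density $b_v(n)$, and a constant density $\gamma_n$. Sampling its Cox process gives the Cox process of the *reweighted* measure, with
$$w_{uv}\mapsto P_uP_vw_{uv},\qquad b_v\mapsto P_v\,m(1)\,b_v,\qquad\gamma\mapsto m(1)^2\gamma.$$
By Theorem B.1, the reweighted $\xi_n$ has the law of $\xi_{n-1}$.

We can therefore realize all levels together so that, given $(\xi_l)_{l\ge n}$, the measure $\xi_{n-1}$ is obtained by reweighting $\xi_n$ with fresh iid rates $P_v(n)$. Call this the *chain property*. The whole chain is exchangeable, because reweighting commutes with relabeling.

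**Step 2: representing the chain.** Pairs carry nondecreasing sequences $(w_{uv}(n))_n$, and labels carry nondecreasing sequences $(b_v(n))_n$. The *rank* of a nonzero sequence is the least $l\ge1$ at which its value is at least $1/l$. Only finitely many objects of each rank have labels in a bounded interval.

Choose $\varepsilon_l\downarrow0$ so that $\varepsilon_l$ times the number of rank-$l$ objects in $[0,l]$ exceeds $2^{-l}$ with probability at most $2^{-l}$. Encode rank-$l$ sequences by a Borel injection into $(\varepsilon_{l+1},\varepsilon_l)$. Place the codes as atoms at $(u,v)$, $(v,u)$ and $(v,v)$, and add $\gamma_0$ times Lebesgue measure. By Borel–Cantelli the result is locally finite, so Theorem B.2 applies.

After decoding, and given the global variable, the chain has the following description.

- The *core points* $(v,x_v)$ form a Poisson process with intensity $\mathrm{Leb}\otimes\nu$. The type $x_v$ consists of $\vartheta_i$ and $\zeta_{ii}$.
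- For core points, $w_{uv}(n)=W_n(x_u,x_v,\zeta_{uv})$.
- Each core point has a line and an independent Poisson process of leaves, both governed by its type.
- There is an independent homogeneous Poisson process of isolated pairs, and a constant density.

Let $Q$ be this conditional law. Under $Q$, the restrictions to disjoint label intervals of equal length are iid. By the law of large numbers, $Q$ is determined by the restriction of the chain to labels above $s$, for every $s$.

Given $(\xi_l)_{l\ge n}$, that restriction is independent of the rates of labels in $[0,s]$. So conditioning on $Q$ preserves the chain property on $[0,s]$ for every integer $s$, and hence everywhere.

It now suffices to fix $Q$ and show that its Cox graphs on $[0,1]$ form a stable model. By the Mecke formula, statements that hold a.s. for all core points also hold for $\nu$-a.e. type, and conversely.

**Step 3: constructing the weights.** The *row* of $v$ at level $n$ is the function $s\mapsto\xi_n(\{v\}\times[0,s])$. For a core point of type $x$, it is a subordinator. Let $\varphi_n(x;\cdot)$ be its Laplace exponent, and let $\tilde\psi_n(x;\cdot)$ be the exponent of its part coming from the line and the leaves. Discard types for which every $\varphi_n$ vanishes, as they carry no mass.

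A nonzero core row has infinite total mass, while the row of any other label has finite mass. The law of large numbers therefore recovers both exponents from $\xi_n$ and $v$. Applied to the reweighted row, it also gives
$$\varphi_{n-1}(x_v;\lambda)=\mathbb E_P\,\varphi_n\big(x_v;\lambda P_v(n)P\big).\tag{3}$$
In particular, reweighting either erases an infinite row or leaves it infinite. It thus respects the division into core, leaves and dust, and (3) holds for $\tilde\psi$ as well.

Suppose $\varphi_n(x_v;\cdot)\ne0$. By (3), the functions
$$\lambda\mapsto\varphi_l\Big(x_v;\lambda\prod_{i=n+1}^lP_v(i)\Big),\qquad l\ge n,$$
satisfy the recursion of Lemma B.6. Extend them down to $l=0$ by that recursion. The lemma shows that $\lambda\mapsto\mathbb E\varphi_n(x_v;\lambda A^{(n)})$ is unbounded, where the expectation is over an independent product $A^{(n)}$ of $n$ rates. We can therefore define
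$$g_n(x)=\max\big\{g\in\Gamma_n:\ \mathbb E\varphi_n(x;A^{(n)}/g)\ge1\big\},$$
with $g_n(x)=0$ when $\varphi_n(x;\cdot)=0$. Equation (3) gives
$$g_{n-1}(x_v)=P_v(n)\,g_n(x_v).\tag{4}$$
The sequence $g_n(x)$ is nondecreasing and eventually positive.

By (4), the ratio $w_{uv}(n)/(g_n(x_u)g_n(x_v))$ does not depend on $n$ once it is defined. By (3) for $\tilde\psi$ and (4), the functions $\tilde\psi_n(x;\cdot/g_n(x))$ satisfy the recursion of Lemma B.6 once they are defined, and we extend them downward. So there are a kernel $K$ and stable families $\psi(x)$ such that, for all $n$,
$$W_n(x,y,\zeta)=g_n(x)g_n(y)K(x,y,\zeta),\qquad\tilde\psi_n(x;\lambda)=\psi_n\big(x;g_n(x)\lambda\big).\tag{5}$$
For every $N$, the chain $(\xi_l)_{l\ge N}$ determines the set of core labels and the values of $K$ and $\psi$ on them.

**Step 4: the weights are summable.** Condition on the core points with labels in $[0,1]$. For such a point with $g=g_n(x_v)>0$, put $Y_v=\xi_n(\{v\}\times(1,2])$. Since $A^{(n)}\le1$,
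$$\mathbb Ee^{-Y_v/g}=e^{-\varphi_n(x_v;1/g)}\le e^{-1}.$$
Hence $\mathbb P(Y_v\ge g/2)\ge1-e^{-1/2}>1/3$.

Suppose finitely many of the weights have sum $z$. Apply (F1) to the sum of $g_n(x_v)\mathbb 1(Y_v\ge g_n(x_v)/2)$ over these points. It shows that $\sum_vY_v\ge z/12$ with probability at least $1/6$. But $\sum_vY_v$ is a.s. finite. So the weights have finite sum a.s., and Campbell's theorem gives
$$\int(1\wedge g_n)\,d\nu<\infty.\tag{6}$$

**Step 5: the law of the weights.** Let $\nu_k$ be the product of $\nu^{\otimes k}$, for types $x_1,\dots,x_k$, with the uniform law of the variables $\zeta_{ij}$. By the Mecke formula, integration against $\nu_k$ is expected summation over $k$-tuples of distinct core labels in $[0,1]$.

Fix $i\le k$ and abbreviate $g_n=g_n(x_i)$. Let the mark $z$ list all the values of $K$ and $\psi$ on the tuple, together with the paths $(g_l(x_j))_l$ for $j\ne i$. The chain property, (4) and the last sentence of Step 3 imply the following. Under $\nu_k$, given $z$ and $(g_l)_{l\ge N}$, the values $g_{N-1},\dots,g_0$ are obtained by successively multiplying $g_N$ by independent rates.

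Let $\mu_n$ be the image of $\nu_k$, restricted to $\{g_n>0\}$, under $(g_n,z)$. These measures satisfy the recursion of Lemma B.5. By (6), they satisfy its integrability condition on the sets $\{z:g_l(x_j)\ge1/l\text{ for all }j\ne i\}$, $l\ge1$. Let $\sigma$ be the resulting measure, and put $\pi_\theta(dp)=p^\theta\pi(dp)/m(\theta)$.

The change of variables behind (1) shows that, for $N>n$, the vector
$$\big(g_n,\ g_n/g_{n+1},\ \dots,\ g_{N-1}/g_N,\ z\big)$$
has image measure $\int_\theta\Lambda_{\theta,n}\otimes\pi_\theta^{\otimes(N-n)}\,\sigma(d\theta,dz)$ on $\{g_n>0\}$. Thus, in the component indexed by $\theta$, the successive ratios are iid with law $\pi_\theta$. Their averages converge to $m(\theta+1)/m(\theta)$.

This limit is strictly increasing in $\theta$, because $P$ is nondegenerate given $P>0$. The path therefore determines $\theta$, and we write $\theta=\alpha(x_i)\in(0,1)$. It follows that $(g_n,\alpha(x_i),z)$ has image $\Lambda_{\theta,n}(da)\sigma(d\theta,dz)$ on $\{g_n>0\}$.

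Define
$$\chi(x)=\frac{\mathbb 1(g_0(x)\ge1)}{\Lambda_{\alpha(x),0}[1,\infty)},\qquad\rho(dx)=\chi(x)\,\nu(dx).$$
The case $n=0$ identifies $\sigma$ as the image of $\chi(x_i)\nu_k$ under $(\alpha(x_i),z)$. Consequently, for all $F\ge0$,
$$\int_{g_n>0}F\big(g_n,\alpha(x_i),z\big)\,d\nu_k=\iint F\big(a,\alpha(x_i),z\big)\,\Lambda_{\alpha(x_i),n}(da)\,\chi(x_i)\,d\nu_k.\tag{7}$$

**Step 6: assembling the model.** Apply (7) for $i=1,\dots,k$ in turn. This is allowed because $z$ determines $g_n(x_j)$, $\alpha(x_j)$ and $\chi(x_j)$ for $j\ne i$. We find that the array of weights, stable families and kernel values on $k$ points has the same intensity in two constructions:

- under $Q$, with weights $g_n(x_i)>0$;
- in Definition 3.1, with parameters $(\rho,\alpha,K,\psi)$.

In each construction the points with weight at least $\varepsilon$ form a finite Poisson process. Equality of the intensities for every $k$ shows that their arrays have the same law. By (5), the two constructions generate edges from these arrays by the same rule. Letting $\varepsilon\downarrow0$ identifies the core and leaves of $G_n$.

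Finally, the isolated pairs and the constant density generate an independent bundle. Its exponents satisfy the recursion of Lemma B.6, with $P$ replaced by a product of two independent rates. This replacement leaves $\Gamma$ unchanged and squares both $p_0$ and $m$. The exponent at level $n$ is therefore $\psi^0_{2n}$ for some stable family $\psi^0$. ∎

### B.6 Asymptotics

*Proof of Theorem 5.2.* By Theorem 5.1(ii), it suffices to treat one stable model. The idea is that scaling forces a hub whose degree accounts for all binary edges, up to a logarithmic factor.

**Scaling.** Fix $n$. Orient each binary core edge toward the endpoint with the larger exponent, and in both directions if the exponents agree. A point inserted at $(a,x)$ has Poisson out-degree, with mean
$$D(a,x)=\iint\mathbb 1\big(\alpha(x')\ge\alpha(x)\big)\big(1-e^{-aa'K(x,x',\zeta)}\big)\,d\zeta\,\rho_n(da',dx').$$
For $c\in\Gamma$ we have $\Lambda_{\theta,n}(cB)=c^{-\theta}\Lambda_{\theta,n}(B)$. Hence $D(ca,x)\ge c^{\alpha(x)}D(a,x)$ when $c\ge1$.

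Put $N(d)=\rho_n\{D\ge d\}$. Given $d\le d'$, choose for each $x$ some $c\in\Gamma$ with $d'/d\le c^{\alpha(x)}\le rd'/d$. Scaling by $c$ maps $\{a:D(a,x)\ge d\}$ into $\{a:D(a,x)\ge d'\}$. Integrating over $x$ gives
$$d\,N(d)\le r\,d'N(d'),\qquad 0<d\le d'.\tag{8}$$

**A hub.** Split the core points. If $N(d)\ge L$, there is a left point with $D\ge d$ except with probability $e^{-L/2}$. Given the left points, its number of right out-neighbors is Poisson with mean at least $d/2$. By Chebyshev's inequality,
$$N(d)\ge L\quad\Longrightarrow\quad\mathbb P(|V_n|<d/4)\le e^{-L/2}+8/d.\tag{9}$$

Fix $L\ge8$ and let $d_*=\sup\{d:N(d)\ge L\}$, with $\sup\emptyset=0$. This is finite by (9), since $G_n$ is finite. Put $\delta=\max(2d_*,4L)$, so that $N(\delta)<L$.

If $\delta=4L$, then $\delta\le2L|V_n|$ whenever the graph is nonempty. Otherwise, (9) with $d=\delta/4$ shows that $\delta\le16|V_n|\le2L|V_n|$ except with probability $9/L$.

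**Counting edges.** Except with probability $1/L$, at most $L^2$ points have $D\ge\delta$. They contribute at most $L^2|V_n|$ oriented edges.

Let $Y$ be the sum of $(\text{out-degree}-1)^+$ over the other core points. By the Mecke formula and (8),
$$\mathbb EY=\int_{D<\delta}(D-1+e^{-D})\,d\rho_n\le\int_0^\delta(1-e^{-s})N(s)\,ds\le rL\delta(1+\log\delta).$$
Except with probability $1/L$, the variable $Y$ is at most $L$ times this bound.

First out-edges number at most $|V_n|$, and so do the links outside the core. Thus, outside an event of probability $11/L$, a nonempty graph satisfies
$$|\bar E_n|\le(2+L^2)|V_n|+2rL^3|V_n|\big(1+\log(2L|V_n|)\big)\le C'rL^4|V_n|\log|V_n|,$$
with $C'$ absolute. This proves the first assertion.

**The almost sure bound.** Suppose the model is not a.s. empty. For fixed $\theta$ and $s>0$, the mass $\Lambda_{\theta,n}[s,\infty)$ is at least a positive constant times $m(\theta)^{-n}$, and $m(\theta)<1$. So if $\psi^0\ne0$, the number of dust links is Poisson with exponentially growing mean.

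Otherwise, the same bound gives $\varepsilon>0$ and a set of types of positive $\rho$-measure on which $\alpha\ge\varepsilon$ and every point with $a\ge1$ has expected binary degree at least $\varepsilon e^{\varepsilon n}$, for all $n$. The expected number of these points grows exponentially. The argument for (9) applies equally to total binary degree.

In both cases, Borel–Cantelli gives $|V_n|\ge e^{cn}$ for some $c>0$ and all large $n$, a.s. Now take $t=n^5$ in the first assertion and apply Borel–Cantelli again. ∎

*Proof of Theorem 5.3.* Give the core points independent uniform colors in $\{1,\dots,J\}$. Let $d'(v)$ be the degree of $v$ after deleting edges to core points of its own color.

Fix a color and condition on the points of all other colors. The points of the fixed color, marked by $d'$, form a Poisson process. Each such mark has a generating function of the form $\mathbb E[z^{d'}\mid a,x]=\Phi_x(a(1-z))$, where
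$$\Phi_x(\lambda)=e^{-\psi_n(x;\lambda)}\prod_j\int e^{-\lambda a_jK(x,x_j,\zeta)}d\zeta$$
and the product runs over points of other colors. By scaling,
$$\int\big(1-\Phi_x(a(1-z))\big)\frac{da}{a^{1+\alpha(x)}}=(1-z)^{\alpha(x)}\int\big(1-\Phi_x(a)\big)\frac{da}{a^{1+\alpha(x)}}.$$
So, given the types of the points with $d'\ge1$, their marks are independent with laws $s_{\alpha(x)}$. The same calculation shows that the nonzero multiplicities of leaf and dust links are independent with laws $s_\beta$, given their indices.

Consider $N_{n,k}-\sum_vs_{\alpha_v}(k)$ with $d'$ in place of the degree of each core vertex, omitting those with $d'=0$. It splits into $J+2$ sums: one per color, one for leaves and one for dust. Each has at most $|V_n|$ terms, which are conditionally independent, centered and bounded by 2. Since $|V_n|\to\infty$, Chebyshev's inequality shows that the total is $o(|V_n|)$ in probability.

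The replacement changes the term of $v$ only if $d'(v)\le k$ and $d'(v)\ne\deg v$. In that case, one of the first $k+1$ core neighbors of $v$, in a fixed order, shares its color. Given the uncolored graph, the expected number of such vertices is at most $(k+1)|V_n|/J$. Let $n\to\infty$ and then $J\to\infty$. ∎

### B.7 Consequences

*Proof of Corollary 5.4.* Theorems 5.1(iii) and 5.2 exclude dense sequences for nonuniform designs.

For a uniform design with $q<1$, let $\xi$ have a unit atom on every pair of points of a unit Poisson process. Each pair is then joined with probability at least $1-e^{-1}$, so the binary graphs are dense. For $q=1$, use atoms $w_{ij}=2^{-\max(i,j)}$ with iid uniform labels, and put $t=p^{-2n}$. By Borel–Cantelli, eventually all pairs below $\frac12\log_2t$ are joined and no vertex above $2\log_2t$ appears. These binary graphs are also dense.

For vertex sampling, the first example consists of complete graphs without parallel edges. For every other product design, $G_n$ is the graph of a Cox process, by Theorem 5.1(i) or Lemma B.4. If parallel edges have probability zero, the directing measure a.s. has no atoms. A label shared by two edges must be one of the countably many labels whose row has positive mass, and no edge joins two such labels. So $G_n$ is a star forest. Non-product designs are covered by Theorem 5.1(iii). ∎

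*Proof of Corollary 5.5.* An edge survives $n$ rounds with probability $(\int f)^n>0$. By (F1), tightness of $T^NH_N$ along a subsequence implies tightness of $T^{N-n}H_N$ for every $n$. Pass to a further subsequence along which all of these converge in law. The limits form a consistent sequence. ∎
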